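# A Near-Optimal Pass Lower Bound for Entropic Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Large-scale solvers for entropic optimal transport (OT) sweep repeatedly over the cost matrix while storing a few vectors and a sparse Hessian. Proximal continuation, momentum and preconditioned Newton steps all aim to reduce the number of sweeps at a large regularization parameter $\beta$. We determine how far this can go in the worst case. For every $\eta>0$ there is $\theta>0$ such that every randomized algorithm with $n^{1+\theta}$ bits of memory needs $\Omega((\beta/\log^2 n)^{1-\eta})$ passes to reach marginal error $1/(4n)$. This holds for binary costs, uniform marginals and $\log^3 n\le\beta\le\exp(c\sqrt{\log n})$, with unlimited computation between passes. A box-constrained sparse Newton method needs only $O(\beta\log(\beta n))$ passes, so the optimal exponent of $\beta$ is one. The same construction shows that the known $\widetilde O(1/\varepsilon)$ pass bound for $(1+\varepsilon)$-approximate shortest paths has the optimal exponent.

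**Keywords:** Optimal transport, Sparse Newton method, Sinkhorn scaling, Streaming lower bound.

## 1 Introduction

Let $C\in[0,1]^{n\times n}$ be a cost matrix, and let $\boldsymbol a,\boldsymbol b$ be positive probability vectors. The entropic OT plan is

$$P_\beta=\arg\min\Big\{C\cdot P+\tfrac1\beta\textstyle\sum_{ij}P_{ij}\log P_{ij}\;:\;P\ge0,\ P\mathbf 1=\boldsymbol a,\ P^\top\mathbf 1=\boldsymbol b\Big\}.\tag{1}$$

A solver returns positive scaling vectors $\boldsymbol u,\boldsymbol v$. These define a plan and its marginal error:

$$P_{ij}=u_ie^{-\beta C_{ij}}v_j,\qquad \rho(P)=\|P\mathbf 1-\boldsymbol a\|_1+\|P^\top\mathbf 1-\boldsymbol b\|_1.\tag{2}$$

The Proximal-Sinkhorn-Newton method (PSN; Anonymous, 2027) computes the scalings by combining inexact proximal steps (Xie et al., 2020), Sinkhorn scaling (Cuturi, 2013) and sparse Newton steps (Tang et al., 2024; Tang & Qiu, 2024). Its large-scale version stores no dense matrix. It visits $C$ in blocks and retains only vectors and a truncated Hessian.

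This suggests a model that covers all three components. An algorithm makes *passes* over $C$, reading it row by row, and has a bounded memory in which it finally leaves its output. Computation and random bits are free. A Sinkhorn step, a single-sweep proximal step, a Hessian–vector product and the assembly of a sparse Hessian each take $O(1)$ passes. Factoring the stored Hessian takes none.

**Upper bounds.** The complexity bound for PSN uses eigenvalue estimates that decay exponentially in $\beta$. Box-constrained Newton methods need only $\widetilde O(\beta)$ steps (Cohen et al., 2017; Allen-Zhu et al., 2017), and they can be run in nearly linear memory (Assadi et al., 2022). Streaming interior point methods depend logarithmically on the accuracy, but take polynomially many passes in $n$ (Liu et al., 2020; van den Brand et al., 2026).

**Lower bounds.** The closest results concern reachability and matching. With nearly linear memory, these require $\Omega(\log n/\log\log n)$ passes (Guruswami & Onak, 2013), which Ghosh & Janfaza (2026) still record as the best known bound. Other work allows nearly quadratic memory (Assadi & Raz, 2020; Chen et al., 2021), or proves $\Omega(\log(1/\varepsilon))$ bounds for approximate matching (Assadi & Sundaresan, 2023; Liu et al., 2026). None of these results excludes solving (1) in $\operatorname{polylog}(n\beta)$ passes.

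This leaves the following question open.

> Can better warm starts, sparsification or preconditioning give a low-memory, high-accuracy solver that takes $\sqrt\beta$ or $\log\beta$ passes, up to logarithmic factors in $n$?

The answer is no.

**Theorem 1 (Pass Lower Bound).** *For every $\eta\in(0,1)$ there are $\theta,c>0$ such that the following holds for all large $n$ and all $\log^3n\le\beta\le\exp(c\sqrt{\log n})$. Let $\boldsymbol a=\boldsymbol b=\mathbf 1/n$. Suppose that an algorithm with $n^{1+\theta}$ bits of memory returns, for every $C\in\{0,1\}^{n\times n}$ and with probability at least $2/3$, scalings with $\rho(P)\le1/(4n)$. Then it makes at least*

$$c\,\big(\beta/\log^2n\big)^{1-\eta}\tag{3}$$

*passes. The same bound holds for estimating $C\cdot P_\beta$ within $1/(8n)$.*

Taking $\beta=\exp(c\sqrt{\log n})$ shows that, for any fixed $\delta>0$, no algorithm with $n^{1+o(1)}$ memory can guarantee $\beta^{1-\delta}\operatorname{polylog}(n/\rho)$ passes.

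Our contributions are as follows.

- **The optimal exponent of $\beta$.** Theorem 1 matches the Newton upper bound recalled in Section 5. It applies to every choice of annealing schedule, Hessian truncation and preconditioner that fits in memory.
- **Graphs that are nearly as sequential as they are deep.** We construct graphs with at most $h$ layers of arcs on which reachability takes $\Omega((h/\log n)^{1-\eta})$ rounds (Theorem 2). Breadth-first search takes at most $h$.
- **A tight exponent for approximate shortest paths.** The $\widetilde O(1/\varepsilon)$ pass bound of Assadi et al. (2022) cannot be improved by any fixed power of $\varepsilon$ (Corollary 1).

Several ingredients come from earlier work. Packing paths by strict convexity goes back to Behrend (1946) and Ruzsa & Szemerédi (1978), with a layered form in Hesse (2003). Hiding the entrance and exit of such a packing is the approach of Assadi & Raz (2020) and Chen et al. (2021). Hiding each pointer behind a search problem is due to Assadi et al. (2019). Our recursion makes $k$ sequential steps using $2k-1$ calls, as in Bennett's (1989) reversible simulation. The only substantial result that we import into the lower bound is the lifting theorem of Chattopadhyay et al. (2021).

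## 2 From Reachability to Entropic Optimal Transport

A *layered graph* of length $L$ has vertex layers $V_0=\{s\},V_1,\dots,V_L=\{t\}$, with arcs only from each layer to the next. It is *open* if $s$ reaches $t$. In a *two-party* layered graph, the vertices are fixed and each layer of arcs has a fixed owner, Alice or Bob, whose input determines it.

Given such a graph on a set $V$ of $n+1$ vertices, index rows by $V\setminus\{t\}$ and columns by $V\setminus\{s\}$. Take uniform marginals and set

$$C_{ij}=\begin{cases}0&\text{if }i=j\text{ or }(i,j)\text{ is an arc},\\1&\text{otherwise.}\end{cases}\tag{4}$$

This is the usual reduction from reachability to matching. The next lemma shows that a value of $\beta$ just above $L$ already resolves it.

**Lemma 1 (Entropic Plans Detect Paths).** *Let $n\ge32$ and $\beta\ge26L\log n$. Let $P$ have the form (2), with $\rho(P)\le1/(4n)$. If the graph is open, then $C\cdot P\le1/(4n)$. Otherwise $C\cdot P\ge3/(4n)$.*

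## 3 Nested Selector Graphs

Fix integers $k\ge4$, $r\ge2$ and $d,J,B\ge1$. Write $[r]=\{1,\dots,r\}$ and

$$X=[r]^d,\qquad W=[r^2]^d,\qquad D=|X|=r^d,\qquad |W|=D^2.$$

### 3.1 Overlaying many graphs

Suppose that $G_{x,w}$, for $(x,w)\in X\times W$, are layered graphs on common layers $V_0,\dots,V_L$, with $L\le r$. Define the *track*

$$\gamma_{x,w}(l)=\big(w+lx,\ 2\langle x,w\rangle+l\|x\|^2\big)\in\Lambda:=[2r^2]^d\times[3dr^3],\qquad 0\le l\le L.\tag{5}$$

The *overlay* has layers $\Lambda\times V_l$. Each arc $(p,q)\in V_{l-1}\times V_l$ of $G_{x,w}$ gives an arc from $(\gamma_{x,w}(l-1),p)$ to $(\gamma_{x,w}(l),q)$. For $w\in W$, we call $(\gamma_{x,w}(0),s)$ an *$x$-entrance* and $(\gamma_{x,w}(L),t)$ an *$x$-exit*.

**Lemma 2 (Tracks Do Not Mix).** *For every $x$, some $x$-entrance reaches some $x$-exit if and only if some $G_{x,w}$ is open.*

The overlay holds $D^3$ graphs in little more than the space of $D^2$ graphs. An algorithm that does not know the relevant $x$ must spread its effort over $D$ times too many of them.

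### 3.2 The recursive construction

We first define an indexing tree. A *block of rank* $0$ is a leaf. A block of rank $j\ge1$ is a tree rooted at a node of type $(j,1)$. A node of type $(j,i)$, with $1\le i\le k-1$, has two kinds of children.

- Its *selector children* are indexed by $(x,y)\in X\times Y_i$, where $|Y_i|=D^{2(k-i)-1}$. Each is a block of rank $j-1$.
- Its *inner children* are indexed by $(x,w)\in X\times W$. Each is a node of type $(j,i+1)$ if $i<k-1$, and a block of rank $j-1$ if $i=k-1$.

The whole tree is a block of rank $J$. For each leaf $\ell$, Alice and Bob each hold $B$ bits. Let $z_\ell$ be the inner product of their strings modulo two. Algorithm 1 turns these inputs into a graph.

**Algorithm 1: Construction of the graph $G_\nu$**

1. If $\nu$ is a leaf, return the graph of length $2B$ that computes $z_\nu$. Even layers hold the running parity, and odd layers hold the parity and Alice's next bit. Alice's arcs append her bit, and Bob's arcs update the parity. Keep only parity $0$ in the first layer and parity $1$ in the last.
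2. Otherwise, form the overlay of the graphs of the inner children.
3. Make two disjoint copies, *front* and *back*, of the graph of every selector child.
4. Join a new source to all front sources, and join all back sinks to a new sink.
5. For every selector $(x,y)$, join its front sink to all $x$-entrances, and join all $x$-exits to its back source.

**Hard inputs.** Each internal node $\nu$ of type $(j,i)$ draws uniform values $x_\nu\in X$, $y_\nu\in Y_i$ and $w_\nu\in W$. It is *inactive* with probability $1/r$ and *active* otherwise. All choices are independent. We use three definitions.

- $\operatorname{tip}(\nu)$ is the leaf reached from $\nu$ by always moving from the current node $\mu$ to its inner child $(x_\mu,w_\mu)$. A leaf is its own tip.
- $\operatorname{flag}(\nu)$ is the tip of the selector child $(x_\nu,y_\nu)$ of $\nu$.
- The root is *relevant*. If $\nu$ is relevant, so are its selector child $(x_\nu,y_\nu)$ and its inner child $(x_\nu,w_\nu)$.

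The relevant nodes form a binary tree with $k^J$ leaves. Let $z^0$ have ones exactly at the flags of active nodes. Let $z^1$ have one additional one, at $\operatorname{tip}(\mathrm{root})$.

**Lemma 3 (Size and Correctness).** *Suppose that $L:=(2k-1)^J(2B+2)-2\le r$. Then $G_{\rm root}$ is a two-party layered graph of length $L$, with at most $4|\Lambda|^{(k-1)J}$ vertices per layer. It is not open when $z=z^0$. It is open when $z=z^1$ and all relevant internal nodes are active.*

## 4 Round Lower Bound

We first consider algorithms that query bits of $z$ in parallel rounds. Since $z^0$ and $z^1$ differ in one bit, distinguishing them requires querying $\operatorname{tip}(\mathrm{root})$.

### 4.1 A fast search must look ahead

Fix a leaf $\ell$ and a rank $j\in[J]$. The path to $\ell$ goes from the root of a rank-$j$ block to the root of a rank-$(j-1)$ block in one of two ways.

- It takes $i-1$ inner steps and then a selector step, for some $i\le k-1$. We say that its *stage* is $i$.
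- It takes $k-1$ inner steps. We say that its stage is $k$.

If the stage is $i\ge2$, let $\nu_j(\ell)$ be the node of type $(j,i-1)$ on this path. For a set $S$ of ranks at which the stage is at least two, put

$$A(\ell,S)=\{\text{nodes at which the path to }\ell\text{ takes a selector step}\}\cup\{\nu_j(\ell):j\in S\}.\tag{6}$$

A query to $\ell$ in round $\tau$ is an *$S$-jump* if $\ell$ is relevant and no flag of a node in $A(\ell,S)$ was queried before round $\tau$.

**Lemma 4 (Fast Searches Jump).** *Let $m\ge0$ be an integer with $Tk^m\le(k/2)^J$. Every run that queries $\operatorname{tip}(\mathrm{root})$ within $T$ rounds contains an $S$-jump with $|S|=m$.*

**Lemma 5 (Jumps Are Unlikely).** *Suppose that an algorithm makes at most $Q$ queries in total. On input $z^0$, it makes an $S$-jump with $|S|=m$ with probability at most*

$$Q\cdot2^Jr^{2J}\cdot D^{-2(k-1)J-m}.\tag{7}$$

The graph has roughly $D^{2(k-1)J}$ vertices. The extra factor $D^{-m}$ in (7) is what defeats a superlinear memory.

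### 4.2 From queries to passes

Lifting transfers these two lemmas to arbitrary communication protocols.

**Theorem 2 (Layered Reachability).** *For every $\eta\in(0,1)$ there are $\theta,c>0$ such that the following holds for all large $n$ and all $\log^{3/2}n\le h\le\exp(c\sqrt{\log n})$. There is a two-party layered graph, with $n+1$ vertices and length at most $h$, for which deciding openness with error at most $1/3$ requires at least $c(h/\log n)^{1-\eta}$ messages. This holds for public-coin protocols whose messages have at most $2n^{1+\theta}$ bits each.*

Theorem 1 follows from Theorem 2 and Lemma 1. There is also a consequence outside transport.

**Corollary 1 (Approximate Distances).** *For every $\eta\in(0,1)$ there are $\theta,c>0$ such that the following holds for large $n$ and $\exp(-c\sqrt{\log n})\le\varepsilon\le\log^{-2}n$. With $n^{1+\theta}$ bits of memory, a $(1+\varepsilon)$-approximation of the $s$–$t$ distance in an unweighted undirected graph on $n+1$ vertices requires $c(\varepsilon\log n)^{-(1-\eta)}$ passes.*

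## 5 Optimality of the Sparse Newton Method

The matching upper bound is known in substance (Cohen et al., 2017; Assadi et al., 2022). We state it for (1) and give the short argument in Appendix E.

**Proposition 1 (Newton Upper Bound).** *For $\beta\ge1$ and $\rho\in(0,1)$, a box-constrained Newton method with spectrally sparsified Hessians reaches marginal error $\rho$ in $O(\beta\log(2\beta/\rho))$ passes. It uses $n\operatorname{polylog}(n\beta/\rho)$ bits of memory.*

**Remark 1.** Theorem 1 counts passes over a general cost matrix. It does not apply to costs with a short description, such as distances in a low-dimensional point cloud, because the whole input then fits in memory. It is therefore consistent with the speedups reported for PSN. It shows that a guarantee with a smaller power of $\beta$ must assume structure in $C$, use polynomially more memory, or depend more than polylogarithmically on $n/\rho$.

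## 6 Conclusion

Among nearly linear-memory methods whose pass count depends polylogarithmically on dimension and accuracy, the optimal exponent of $\beta$ is one. A sparse Newton method attains it.

Two questions remain. Our construction covers $\beta\le\exp(c\sqrt{\log n})$, and we do not determine the optimal exponent when $\beta$ is a power of $n$. Some restriction on $h$ in Theorem 2 is necessary, because reachability can be decided in $n^{1/3+o(1)}$ passes (Hoppenworth et al., 2026). Also, our memory exponent $\theta$ tends to zero with $\eta$, so the exact trade-off between memory and passes is unknown.

## A Proof for the Transport Reduction

**Proof of Lemma 1.** Put $F=nP$. Its row and column sums differ from one by at most $1/4$ in total. In particular, all its entries are at most $2$.

Suppose that the graph is not open. Let $R$ be the set of vertices reachable from $s$, so that $t\notin R$. Every zero-cost entry in the rows $R$ lies in the columns $R\setminus\{s\}$. Comparing these row and column sums gives
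$$C\cdot F\ge|R|-(|R|-1)-\tfrac14=\tfrac34.$$

Now suppose that the graph is open, and fix an $s$–$t$ path. For a column $j$, let $\pi(j)$ be its predecessor if $j$ is on this path, and let $\pi(j)=j$ otherwise. Then $\pi$ is a bijection from columns to rows, and $C_{\pi(j),j}=0$.

Form a flow that sends $F_{ij}$ from row $i$ to column $j$, and one unit from column $j$ to row $\pi(j)$. Its total positive imbalance is at most $1/8$. Decompose it into at most $4n^2$ simple cycles and simple paths, with total path weight at most $1/8$. Call a component *heavy* if its weight is at least $n^{-4}$. The other components contribute at most $4n^2\cdot n^{-4}\cdot n=4/n$ to $C\cdot F$.

Consider consecutive steps $i\to j\to\pi(j)$ through distinct rows, all with $C_{ij}=0$. If $j$ is off the fixed path, the step raises the layer by one. If $j$ is on the path, the step lowers the layer by at most one, and this happens at most $L$ times. So there are at most $2L$ steps of the first kind, and at most $3L$ steps in all.

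Suppose that a heavy component contains two arcs of cost one. Take two that are consecutive along it. The row-to-column arcs from the first to the second are $(i_1,j_1),\dots,(i_p,j_p)$, where $i_{l+1}=\pi(j_l)$ and $p\le3L+2$. The scalings in (2) cancel, so

$$n^{-4p}\le\prod_{l=1}^pF_{i_lj_l}=e^{-\beta(2-C_{i_1j_p})}\,F_{i_1j_p}\prod_{l=1}^{p-1}F_{i_{l+1}j_l}\le e^{-\beta}2^p.\tag{8}$$

Similarly, a heavy cycle with exactly one arc of cost one has $p\le3L+1$ row-to-column arcs, and

$$n^{-4p}\le\prod_{l=1}^pF_{i_lj_l}=e^{-\beta}\prod_{l=1}^pF_{\pi(j_l),j_l}\le e^{-\beta}2^p.\tag{9}$$

Either inequality gives $\beta\le p\log(2n^4)\le25L\log n$, a contradiction. Hence heavy cycles have cost zero and heavy paths have cost at most one. It follows that $C\cdot F\le1/8+4/n\le1/4$. ∎

## B Proofs for Nested Selector Graphs

**Proof of Lemma 2.** An open $G_{x,w}$ gives the required path along its track.

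For the converse, assign to a vertex in layer $l$ with track coordinate $(p,q)\in\Lambda$ the potential

$$\Psi_x=q-2\langle x,p\rangle+l\|x\|^2.$$

By (5), $\Psi_x$ vanishes at all $x$-entrances and $x$-exits. Along an arc coming from $G_{x',w'}$, it increases by $\|x'-x\|^2$. A path from an $x$-entrance to an $x$-exit therefore uses only arcs with $x'=x$. For fixed $x$ the tracks are disjoint in each layer, so the path stays in a single $G_{x,w}$. ∎

**Proof of Lemma 3.** *Size.* Graphs of the same type have the same layers, with the same owners. Steps 4 and 5 add fixed arcs, which we assign to Alice. So the construction gives a two-party layered graph.

Let $L_j$ be the length at rank $j$. A node of type $(j,i)$ adds $2L_{j-1}+4$ to the length of its inner children. Hence $L_j+2=(2k-1)(L_{j-1}+2)$, with $L_0=2B$. In particular, all overlays have length at most $r$.

Let $N_j$ be the largest layer size at rank $j$, so that $N_0\le4$. A node of type $(j,i)$ has $D^{2(k-i)}\le|\Lambda|^{k-i}$ selector children. By downward induction on $i$, its layers have size at most $|\Lambda|^{k-i}N_{j-1}$. Thus $N_j\le|\Lambda|^{k-1}N_{j-1}$.

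*Soundness.* Let $z\in\{z^0,z^1\}$. By construction, the path to any leaf with value one has two properties.

1. Its last selector step, if there is one, goes from a node $\nu$ to the child $(x_\nu,y_\nu)$.
2. Every later step goes from a node $\mu$ to its inner child $(x_\mu,w_\mu)$. If there is no selector step, this holds for all steps.

We show by induction that if $G_\nu$ is open, then $z_{\operatorname{tip}(\nu)}=1$. This is immediate for leaves.

At an internal node $\nu$, the induction hypothesis and property 1 show that only the selector child $(x_\nu,y_\nu)$ can be open. A path through $G_\nu$ must then cross the overlay from an $x_\nu$-entrance to an $x_\nu$-exit. By Lemma 2, some inner child $(x_\nu,w)$ is open, so its tip has value one. Property 2 gives $w=w_\nu$, so this tip is $\operatorname{tip}(\nu)$.

The path to $\operatorname{tip}(\mathrm{root})$ has no selector step, so this leaf is not a flag. Hence $G_{\rm root}$ is not open when $z=z^0$.

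*Completeness.* Every relevant leaf is either $\operatorname{tip}(\mathrm{root})$ or the flag of a relevant node. If all relevant internal nodes are active, every relevant leaf has value one in $z^1$. A node whose two relevant children are open is itself open, so the root is open. ∎

## C Proofs for the Query Lower Bound

**Proof of Lemma 4.** Fix the run. We prove a weighted statement by induction on the rank $j$.

*Claim. Suppose that the tip of a relevant rank-$j$ block is first queried in round $t$. Let $m_1,\dots,m_t$ be integers with $\sum_{\tau\le t}k^{m_\tau}\le(k/2)^j$. Then some round $\tau\le t$ contains an $S$-jump of this block with $|S|\ge m_\tau$.*

Here jumps of a block are defined by regarding that block as the whole tree. For $j=0$, the hypothesis gives $m_t\le0$, and we take $\tau=t$ and $S=\varnothing$.

Let $j\ge1$. The block contains one relevant rank-$(j-1)$ block at each stage $i\in[k]$. Let $t_i$ be the first round in which its tip is queried, with $t_i=\infty$ if this never happens. Then $t_k=t$. Put $t_0=0$ and $\Phi(t')=\sum_{\tau\le t'}k^{m_\tau}$.

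Choose the smallest $i\ge1$ such that

$$t_i\le t\quad\text{and}\quad\Phi(t_i)\le\tfrac ik\Phi(t).$$

Such an index exists, because $i=k$ qualifies. For $\tau\le t_i$, set $m'_\tau=m_\tau-1$ if $\tau\le t_{i-1}$, and set $m'_\tau=m_\tau$ otherwise.

Rounds of the first kind contribute at most $\Phi(t)/k$ to $\sum_\tau k^{m'_\tau}$. If there are rounds of the second kind, then $t_{i-1}<t_i\le t$. Minimality of $i$ then gives $\Phi(t_{i-1})\ge(i-1)\Phi(t)/k$, so these rounds also contribute at most $\Phi(t)/k$. Therefore

$$\sum_{\tau\le t_i}k^{m'_\tau}\le\tfrac2k\Phi(t)\le(k/2)^{j-1}.$$

By induction, the stage-$i$ block has an $S'$-jump to a leaf $\ell$ in a round $\tau\le t_i$, with $|S'|\ge m'_\tau$.

If $i<k$, passing to the rank-$j$ block adds one selector step to the path. The flag of the node taking this step is first queried in round $t_i\ge\tau$. So in all cases the query is an $S'$-jump of the rank-$j$ block.

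If $\tau>t_{i-1}$, take $S=S'$. Otherwise $i\ge2$, and $\operatorname{flag}(\nu_j(\ell))$ is not queried before round $t_{i-1}\ge\tau$, so we may take $S=S'\cup\{j\}$. In both cases $|S|\ge m_\tau$, which proves the claim.

Apply the claim to the root with all $m_\tau=m$, and discard any surplus elements of $S$. ∎

**Proof of Lemma 5.** By averaging, assume that the algorithm is deterministic. Fix a leaf $\ell$, an admissible set $S$ of size $m$, and a round $\tau$. Write $A=A(\ell,S)$, so that $|A|\le2J$.

Let $\mathcal V$ consist of the following independent variables:

- $w_\nu$, for each node at which the path to $\ell$ takes an inner step;
- $(x_\nu,y_\nu)$, for each node at which it takes a selector step;
- $x_{\nu_j(\ell)}$, for each $j\in S$.

If $\ell$ is relevant, all of these variables take values prescribed by $\ell$. At a rank with stage $i$, the first two kinds do so with probability $D^{-2(i-1)}D^{-2(k-i)}=D^{-2(k-1)}$. This includes $i=k$, where there is no selector step. So $\m\mathcal{V}$ takes its prescribed values with probability

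$$\sigma=D^{-2(k-1)J-m}.$$

Let $z'$ be the input obtained from $z^0$ by making every node of $A$ inactive. We claim that $z'$ is independent of $\mathcal V$. The variables at a node $\mu$ can affect only two flags. One is the flag of the node taking the last selector step above $\mu$. The other is $\operatorname{flag}(\mu)$, which does not depend on $w_\mu$. For every variable in $\mathcal V$, the nodes whose flags it can affect thus belong to $A$. This proves the claim.

Suppose that the run on $z^0$ makes an $S$-jump to $\ell$ in round $\tau$. Then no flag of a node in $A$ was queried earlier. The run on $z'$ receives the same answers before round $\tau$, so it also queries $\ell$ in that round. Hence

$$\begin{aligned}\Pr[S\text{-jump to }\ell\text{ in round }\tau]&\le\sigma\Pr[\ell\text{ is queried in round }\tau\text{ on }z']\\&\le\sigma\,r^{2J}\Pr[\ell\text{ is queried in round }\tau\text{ on }z^0].\end{aligned}\tag{10}$$

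For the second inequality, note that $z'$ has the law of $z^0$ conditioned on all of $A$ being inactive. That event has probability at least $r^{-2J}$.

Finally, sum (10) over $\ell$, $\tau$ and the at most $2^J$ sets $S$. The probabilities on the right sum over $\ell$ and $\tau$ to at most $Q$. ∎

## D Proofs for the Pass Lower Bound

We use the randomized lifting theorem of Chattopadhyay et al. (2021, Section 5), specialized to the inner product gadget.

**Theorem 3 (Round-Preserving Lifting).** *There are absolute constants $c_1,c_2>0$ with the following property. Let $M\ge2$ and $B\ge c_1\log M$. Suppose that Alice and Bob each hold $M$ strings of $B$ bits, whose inner products modulo two form $z\in\{0,1\}^M$. Consider a public-coin protocol with $T$ messages and $\Gamma\le2BM$ bits in total. Then there is a randomized algorithm that makes $O(\Gamma/B+1)$ queries to $z$ in $T$ parallel rounds and outputs a transcript. For every $z$, its output is within total variation distance $(1+\Gamma)2^{-c_2B}$ of the protocol's transcript on uniformly random inputs consistent with $z$.*

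**Proof of Theorem 2.** *Parameters.* Set

$$\kappa=\lceil3/\eta\rceil,\qquad k=2^\kappa,\qquad d=8k\kappa,\qquad\theta=\frac1{2d+5},\qquad B=\lceil c_3k\log n\rceil,$$

where $c_3$ is a large absolute constant. Let $J$ be the largest multiple of $\kappa$ with $(2k)^J(2B+2)\le h$. It is positive for large $n$. Put

$$m=J/\kappa,\qquad T=(k/4)^J,\qquad E=(2d+4)(k-1)J+2,\qquad r=\lfloor n^{1/E}\rfloor.$$

Then $Tk^m=(k/2)^J$. Since $k/4\ge(2k)^{1-\eta}$, maximality of $J$ gives

$$h\ge T\ge\Big(\frac{h}{(2B+2)(2k)^\kappa}\Big)^{1-\eta}\ge c\Big(\frac h{\log n}\Big)^{1-\eta}\tag{11}$$

for small $c=c(\eta)$.

Next, $E\le(2d+4)kJ\le(2d+4)kc\sqrt{\log n}$. If $2(2d+4)kc^2\le1$, then $n^{1/E}\ge h^2$. So for large $n$,

$$r\ge100h\quad\text{and}\quad r\ge2^{2d+4}.\tag{12}$$

In particular, $L\le h\le r$ and $|\Lambda|=3d\,2^dr^{2d+3}\le r^{2d+4}$. By Lemma 3, the graph has at most $4(L+1)|\Lambda|^{(k-1)J}\le r^E\le n$ vertices. We pad it to $n+1$ vertices with isolated ones.

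We also have $n\le(2r)^E\le r^{E+kJ}\le r^{(2d+5)kJ}$, so that $r^{kJ}\ge n^\theta$. Using $dm=8kJ$, we obtain

$$\frac{D^{2(k-1)J+m}}{4\cdot2^Jr^{2J}}\ge r^{2d(k-1)J+8kJ-4J}=r^{E+4kJ-2}\ge n\,r^{2kJ}\ge n^{1+2\theta}.\tag{13}$$

*Lifting.* Each node has at most $D^{2k}$ children, and the tree has height $(k-1)J$. So the number $M$ of leaves is at most $D^{2k(k-1)J}\le n^k$. Counting only inner children gives $M\ge D^{3(k-1)J}\ge n^{1+2\theta}$.

Suppose that a protocol with at most $T$ messages decides openness, the answer being part of the last message. It communicates $\Gamma\le2hn^{1+\theta}=o(n^{1+2\theta})$ bits. For large $c_3$ and $n$, Theorem 3 applies with error at most $1/100$. It yields a query algorithm with at most $T$ rounds and $Q=o(n^{1+2\theta})$ queries.

*Contradiction.* By (12), all relevant internal nodes are active with probability at least $1-k^J/r\ge0.99$. By Lemma 3, the query algorithm accepts $z^1$ with probability at least $0.99\cdot\frac23-0.01$. It accepts $z^0$ with probability at most $\frac13+0.01$. The difference exceeds $1/4$.

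The two runs coincide unless $\operatorname{tip}(\mathrm{root})$ is queried. So the run on $z^0$ queries this leaf with probability at least $1/4$. Lemmas 4 and 5, together with (13), now give $Q\ge n^{1+2\theta}$, a contradiction. ∎

**Proof of Theorem 1.** Apply Theorem 2 with $h=\lfloor\beta/(26\log n)\rfloor$, and define $C$ by (4). Each row is known to a fixed player. Order the rows so that Alice's come first.

The players simulate $p$ passes by exchanging the memory contents $2p-1$ times. Bob then sends the output scalings. He also sends the contribution of his rows to $C\cdot P$, capped at one and rounded to within $1/(16n)$. Alice announces whether the total is below $1/(2n)$.

By Lemma 1, this decides openness with probability at least $2/3$. Hence $2p+1\ge c(h/\log n)^{1-\eta}$. The right side tends to infinity, so (3) follows after decreasing $c$.

The exact plan $P_\beta$ has the form (2) and zero marginal error. By Lemma 1, an estimate of $C\cdot P_\beta$ within $1/(8n)$ also decides openness, which proves the second statement. ∎

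**Proof of Corollary 1.** Take $h=\lfloor1/\varepsilon\rfloor$ in Theorem 2 and forget the directions of the arcs. The $s$–$t$ distance is $L$ if the graph is open. Otherwise it is at least $L+2>(1+\varepsilon)L$. The players simulate the streaming algorithm as in the preceding proof. ∎

## E Proof for the Newton Upper Bound

**Proof of Proposition 1.** For potentials $\xi$ on the rows and columns, put

$$P(\xi)_{ij}=a_ib_je^{\xi_i-\xi_j-\beta C_{ij}},\qquad f(\xi)=\sum_{ij}P(\xi)_{ij}-\sum_ia_i\xi_i+\sum_jb_j\xi_j.$$

By the scaling equations, the optimal column potentials differ from each other by at most $\beta$. Shifting them into $[0,\beta]$ places a minimizer $\xi^*$ in $\mathcal B=[0,2\beta]^{2n}$. Write $\epsilon(\xi)=f(\xi)-f(\xi^*)$. Then $\epsilon(0)\le2\beta$.

The Hessian of $f$ is the Laplacian with weights $P(\xi)$. One pass computes the gradient $g$ and a factor-two spectral approximation $\widetilde H$ with $\widetilde O(n)$ nonzeros, by merge-and-reduce applied to the sparsifier of Batson et al. (2012). Along a step with $\|\Delta\|_\infty\le1/2$, every weight changes by a factor of at most $e$. Thus

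$$g^\top\Delta+\tfrac1{12}\Delta^\top\widetilde H\Delta\le f(\xi+\Delta)-f(\xi)\le g^\top\Delta+3\Delta^\top\widetilde H\Delta.\tag{14}$$

Minimize the left side in memory, subject to $\|\Delta\|_\infty\le1/2$ and $\xi+\Delta\in\mathcal B$. Comparison with $(\xi^*-\xi)/(4\beta)$ shows that the minimum is at most $-\epsilon(\xi)/(4\beta)$. By the right side of (14), the step $\Delta/36$ multiplies $\epsilon$ by at most $1-1/(144\beta)$.

Finally, $\epsilon(\xi)$ is the generalized Kullback–Leibler divergence $\mathrm{KL}(P_\beta\,\|\,P(\xi))$. So $\rho(P(\xi))=O(\sqrt{\epsilon(\xi)})$ once $\epsilon(\xi)\le1$, and $O(\beta\log(2\beta/\rho))$ steps suffice. All quantities are polynomially bounded, and the recursion tolerates inverse-polynomial additive errors. Numbers with $\operatorname{polylog}(n\beta/\rho)$ bits are therefore enough. ∎
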